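# Lipschitz Stabilization with Three-Dimensional Non-Hyperbolic Zero Dynamics Can Require Arbitrarily High Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many states a locally Lipschitz output feedback needs in order to stabilize a minimum-phase system of relative degree one. For every $N$ we construct a $C^\infty$ plant, whose zero dynamics have a globally asymptotically stable equilibrium in $\mathbb R^3$, that is globally stabilized by a linear regulator of order $N$. No locally Lipschitz regulator of smaller order gives it even Lyapunov stability. A second family satisfies the immersion condition used by Marconi, Praly and Isidori. It shows that regulators with the exponential property of their design also have unbounded order, already for planar zero dynamics. In contrast, for real-analytic plants whose $m$-dimensional zero dynamics have a compact attractor, the worst-case order is exactly $2m+1$.

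## 1 Introduction

A system of relative degree one whose zero dynamics have an exponentially stable equilibrium is stabilized by a static high gain, provided the coupling term vanishes there [16]. When stability is only asymptotic, or the coupling term does not vanish on the attractor, a linear gain may give only practical stability. Marconi, Praly and Isidori [10] showed that a *continuous* regulator always exists. It contains a nonlinear Luenberger observer [1] of order $2m+2$, where $m$ is the dimension of the zero dynamics, exosystem included. For state observers this order was later lowered to $2m+1$ [4].

In [11] the same authors asked for *locally Lipschitz* regulators, with noise and digital implementation in mind. They obtained them under a hypothesis called local exponential reproducibility, for which they gave two sufficient conditions. One is an immersion condition taken from [5], and the resulting order is that of the immersion. The other is a rank condition taken from [12], and the resulting order is again $2m+2$. An attraction of their design is that it reproduces one scalar signal instead of estimating the whole state. One might therefore expect that, whenever a Lipschitz regulator exists, about $2m$ states are enough.

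The lower bounds known to us do not decide this. Those of [9] come from a local observability decomposition and concern the observable part of the steady-state dynamics. Natarajan and Weiss [13] obtain minimal orders in local output regulation, with an example where the order exceeds that of the exosystem. They consider $C^2$ regulators that stabilize an equilibrium exponentially. Borisevich [3] gives a smooth system that has an observer but no Lipschitz relation among its output derivatives. This obstructs one design, but not all regulators.

We show that the expectation is false. For $C^\infty$ plants with $m=3$, the least order of a Lipschitz stabilizer of an equilibrium takes every positive integer value. The lower bound assumes nothing about the structure, gain or convergence rate of the regulator. Under the immersion condition we prove a similar result with $m=2$, for regulators having the exponential property established in [11]. Both results depend on the plant not being analytic. For analytic plants, $2m+2$ can be lowered to $2m+1$ with no rank condition, and polynomial examples show that it can be lowered no further.

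Section 2 contains the framework and the main result, which is discussed in Section 3. Section 4 treats plants satisfying the immersion condition, and Section 5 analytic plants. Section 6 gives an example showing that the rank condition alone is not sufficient for smooth plants. The main proof and two auxiliary lemmas are in the appendices.

**Notation.** The Euclidean norm is $|\cdot|$, the distance to a set $\mathcal B$ is $|\cdot|_{\mathcal B}$, and $\|\cdot\|_k$ is the $C^k$ norm. The flow of a vector field $F$ is $\Phi_t$, and $L_F$ is the Lie derivative. A compact set $\mathcal B$ is *locally exponentially stable* (LES) if, for some $M,\mu>0$, all solutions $X$ starting near it satisfy $|X(t)|_{\mathcal B}\le Me^{-\mu t}|X(0)|_{\mathcal B}$. We fix a smooth $\zeta:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. We put $g(t)=e^{-1/t}$ for $t>0$ and $g(t)=0$ otherwise. The plane is identified with $\mathbb C$.

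## 2 The framework and the main result

Consider $C^\infty$ plants
$$\dot x=f(x,y),\qquad \dot y=q(x,y)+u,\qquad x\in\mathbb R^m,\quad y,u\in\mathbb R,\tag{1}$$
with measured output $y$. This is the relative degree one case of [11], with the exogenous variables included in $x$ and the high-gain term included in $u$. Write $F=f(\cdot,0)$ and $Q=q(\cdot,0)$.

*Assumption.* A nonempty compact set $\mathcal A$ is asymptotically stable for $\dot x=F(x)$, with domain of attraction $\mathcal D(\mathcal A)$.

A *regulator of order $\nu\ge0$* is a system
$$\dot\eta=\varphi(\eta,y),\qquad u=\rho(\eta,y),\qquad\eta\in\mathbb R^\nu,\tag{2}$$
in which $\varphi$ and $\rho$ are **locally Lipschitz**. The closed-loop state is $(x,y,\eta)$.

**Definition 1.** A regulator is *stabilizing* if the closed loop has an asymptotically stable compact set $\mathcal B\subset\mathcal A\times\{0\}\times\mathbb R^\nu$ whose domain of attraction contains $\mathcal A\times\{0\}\times\{\eta_0\}$ for some $\eta_0$. It is *exponential* if the closed loop has a LES compact subset of $\{y=0\}$ whose projection on the $x$-space contains $\mathcal A$. ◁

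The conclusion of the main theorem of [11, Section 2] includes both properties.

**Theorem 1.** *For every $N\ge1$ there is a $C^\infty$ plant (1), with $m=3$, $f(0,y)=0$ and $q(0,y)=0$, whose zero dynamics have the origin as a globally asymptotically stable equilibrium, and such that:*

*(i) a linear regulator of order $N$ makes the origin of the closed loop globally asymptotically stable;*

*(ii) with any regulator (2) of order $\nu<N$, no nonempty compact subset of $\{x=0\}$ is Lyapunov stable for the closed loop.*

The proof is in Appendix A. Three simple observations will be used repeatedly.

**Remark 1.** Let $(S,C)$ be an observable single-output pair of order $N$, and consider
$$\dot\eta=S\eta-Ky,\qquad u=C\eta-\kappa_0y.\tag{3}$$
Then $\xi=(y,\eta)$ satisfies
$$\dot\xi=A_0\xi+(q,0),\qquad A_0=\begin{pmatrix}-\kappa_0&C\\-K&S\end{pmatrix}.$$
By observability we can, and do, choose $\kappa_0,K$ so that all eigenvalues of $A_0$ equal $-1$. On any time interval where $q=C\sigma$ with $\dot\sigma=S\sigma$, the vector $(y,\eta+\sigma)$ solves the homogeneous equation with matrix $A_0$. ◁

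**Remark 2.** Lyapunov stability and LES of a compact set are local properties. They are preserved if $\varphi,\rho$ are composed with the projection onto a large closed ball. In disproving them we may therefore assume that the increments of $\varphi$ and $\rho$ satisfy, globally and for some $L\ge1$,
$$|\Delta\varphi|,\ |\Delta\rho|\le L(|\Delta\eta|+|\Delta y|).\tag{4}$$
◁

**Remark 3.** Suppose $(x,0,\eta)$ and $(x',0,\eta)$ both lie in the set $\mathcal B$ of a stabilizing regulator. Then $Q(\Phi_tx)=Q(\Phi_tx')$ for all $t\ge0$. Indeed, $\mathcal B$ is forward invariant, so both signals equal $-\rho(\eta(t),0)$, where $\eta(t)$ is the unique solution of $\dot\eta=\varphi(\eta,0)$ from the common initial value. ◁

## 3 A brief discussion of the result

We describe informally why three states in the plant can force $N$ states in the regulator.

Suppose the coupling term may be any small polynomial in time of degree less than $N$. The regulator is given a time $T$ to learn the polynomial and must then cancel it. A chain of $N$ integrators does this with a relative error exponentially small in $T$. With fewer than $N$ states, the Borsuk–Ulam theorem gives two opposite polynomials that leave the regulator in the same state. One of them then causes an error comparable to its own size (Lemma 1).

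A three-dimensional plant cannot generate all these polynomials when $N$ is large. It can, however, generate a curve of them that is as dense as we please. Taking the amplitude small keeps the plant smooth. By Gronwall's inequality, a Lipschitz regulator cannot tell a sufficiently dense curve from the whole family within time $T$.

Non-hyperbolicity turns this small error into an instability. We place infinitely many such tests along a sequence of circles shrinking to the origin. Failing a test moves the state out to the next one. The tests read different digits of a conserved quantity, the finest digits first, so earlier tests give the regulator no useful information about the next.

The plant depends on $N$, and we do not claim that it satisfies the reproducibility hypothesis of [11]. Section 4 deals with plants that do. We do not know whether Theorem 1 holds with $m=2$.

## 4 The order of exponential regulators under immersion

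Proposition 3 of [11] derives reproducibility from an identity expressing $L_F^NQ$ as a locally Lipschitz function of $Q,\dots,L_F^{N-1}Q$. The regulator obtained has order $N$. The next result shows that this order cannot be improved in general, even if $m=2$ and the identity is linear.

**Theorem 2.** *For every $N\ge1$ there is a $C^\infty$ plant (1), with $m=2$ and $\mathcal A$ a globally asymptotically stable disc, such that $L_F^NQ$ is a constant linear combination of $Q,\dots,L_F^{N-1}Q$. This plant has a linear regulator of order $N$ that is stabilizing and exponential. It has no exponential regulator of smaller order.*

The lower bound here concerns exponential regulators only.

*Proof.* Let $E(\theta)\in\mathbb R^N$ have the components $\cos j\theta,\sin j\theta$ for $1\le j\le N/2$, together with the constant $1$ if $N$ is odd. Take rationally independent $\alpha_1,\dots,\alpha_N$ and put $\gamma(t)=(\cos\alpha_1t,\dots,\cos\alpha_Nt)$. With $x=re^{i\theta}$, let $f$ and $q$ be independent of $y$ and given by
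$$F(x)=\big(i-g(r^2-4)\big)x,\qquad Q(x)=\zeta(r)\,e^{-1/r}\,\langle\gamma(r^{-2}),E(\theta)\rangle .$$
The factor $e^{-1/r}$ makes $Q$ smooth, with $Q(0)=0$. The disc $\mathcal A=\{r\le2\}$ is globally asymptotically stable, and $\{r\le3\}$ is LES.

Along a solution, either $r$ is constant or $Q\equiv0$. Hence $Q(x(t))$ lies in the span of the components of $E(t)$, which gives the linear identity. Thus $\sigma=(Q,\dots,L_F^{N-1}Q)$ satisfies $\dot\sigma=S\sigma$ and $Q=C\sigma$ for an observable pair $(S,C)$. By Remark 1, the regulator (3) makes $\{r\le2,\ y=0,\ \eta=-\sigma(x)\}$ globally asymptotically stable. It also makes the corresponding set over $\{r\le3\}$ LES.

Now suppose that a regulator of order $\nu<N$ is exponential, with LES set $\mathcal B$ and constants $M,\mu$. Assume (4). The set $\mathcal B$ contains a point with $x=0$. The $\omega$-limit set of that point contains a solution $(0,0,\eta^*(t))\in\mathcal B$ defined for all $t\in\mathbb R$. For small $r>0$, put
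$$X_r(t)=(re^{it},0,\eta^*(t)),\qquad D_r=\sup_{t\in\mathbb R}|X_r(t)|_{\mathcal B}\le r .$$
The curve $X_r$ satisfies the closed-loop equations up to an error of size $|Q(re^{it})|=O(e^{-1/r})$.

Choose $t_0$ with $Me^{-\mu t_0}\le1/2$. Compare $X_r$ on $[t-t_0,t]$ with the true solution starting from $X_r(t-t_0)$. Gronwall's inequality gives $D_r\le D_r/2+O(e^{-1/r})$, so $D_r=O(e^{-1/r})$. The true solution starting from $X_r(0)$ therefore satisfies
$$|y(t)|\le C_1e^{-1/r}e^{-\mu t},\tag{5}$$
with $C_1$ independent of small $r$.

Let $c$ be the constant of Lemma 1 for $E$ and $L$. Choose a positive multiple $T$ of $2\pi$ with $C_1e^{-\mu T}<c$. Apply the lemma with $P=E$, initial state $(0,\eta^*(0))$ and $b=e^{-R}$, where $R$ is large. The tolerance $\delta$ of the lemma does not depend on $R$.

For $R\le1/r\le R+R^{-1/2}$, the coupling term along the solution from $X_r(0)$ is $b\langle v_r,E(t)\rangle$, where
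$$v_r=e^{R-1/r}\gamma(r^{-2}).$$
The prefactor tends uniformly to $1$ as $R\to\infty$, and $r^{-2}$ covers an interval of length at least $2\sqrt R$. By Kronecker's theorem, the image under $\gamma$ of any sufficiently long interval is $\delta/2$-dense in $[-1,1]^N$. So for large $R$ the vectors $v_r$ come within $\delta$ of every unit vector.

Lemma 1 now gives such an $r$ and a time $t\ge T$ with $|y(t)|\ge cb$. Since $e^{-1/r}\le b$, this contradicts (5). ◁

## 5 The sharp order for analytic plants

**Theorem 3.** *Let $m\ge1$.*

*(a) Suppose that (1) satisfies the Assumption and that $F,Q$ are real-analytic on $\mathbb R^m$. For any compact sets $\mathcal X\subset\mathcal D(\mathcal A)$, $\mathcal Y\subset\mathbb R$ and $\mathcal N\subset\mathbb R^{2m+1}$, there is a stabilizing regulator of order $2m+1$ whose domain of attraction contains $\mathcal X\times\mathcal Y\times\mathcal N$.*

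*(b) There is a polynomial plant (1), with $\mathcal A=[0,10]^m$ globally asymptotically stable for the zero dynamics, for which every stabilizing regulator has order at least $2m+1$.*

The two parts are proved in separate subsections.

### 5.1 A regulator of order $2m+1$

The proof combines three known ideas: Noetherian arguments for analytic observability (see [8]), counting dimensions of pairs and secants [2, 15], and truncated solutions of the Luenberger equation [1].

We use the following facts about globally subanalytic sets [7]. The class is closed under closure and under images by globally subanalytic maps, and such maps do not raise dimension. The frontier $\operatorname{cl}Z\setminus Z$ of a nonempty set $Z$ has smaller dimension than $Z$. Every set in the class is a finite union of connected analytic submanifolds belonging to the class.

*Proof of Theorem 3(a).* Enlarge the given sets so that $\mathcal A\subset\mathcal X$, $0\in\mathcal Y$ and $0\in\mathcal N$. By the converse Lyapunov theorem [17], there is a smooth proper $V:\mathcal D(\mathcal A)\to[0,\infty)$, vanishing exactly on $\mathcal A$, with $L_FV\le-V$. Let $a=\max_{\mathcal X}V$, and let $\mathcal K$ be a closed ball containing $\{V\le a+1\}$.

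*Step 1: a Lipschitz relation.* Put $\Delta_j(x,x')=L_F^jQ(x)-L_F^jQ(x')$. The ring of analytic germs at a point is Noetherian. So near each point of $\mathcal K^2$, some $\Delta_n$ lies in the ideal generated by its predecessors. Differentiating along $(F(x),F(x'))$ gives the same for every larger index. By compactness, there are $n\ge1$ and $C_1$ with
$$|\Delta_n|\le C_1\sum_{j<n}|\Delta_j|\quad\text{on }\mathcal K^2.\tag{6}$$

*Step 2: reduction to $2m+1$ coordinates.* For $0<\varepsilon\le1$ and $x,x'\in\mathcal K$, consider the polynomial $\Theta(t)=\sum_{j<n}\varepsilon^j\Delta_jt^j$. Let $|\Theta|$ be the norm of its coefficient vector. The pairs $(\varepsilon,\Theta/|\Theta|)$ with $\Theta\ne0$ form a globally subanalytic set $Z$ of dimension at most $2m+1$. The fibre $Z_0$ of $\operatorname{cl}Z$ over $\varepsilon=0$ lies in the frontier. It is thus a compact set of nonzero polynomials of dimension at most $2m$.

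Decompose $Z_0$ into finitely many connected analytic manifolds and select one polynomial in each. Choose $t_1\in(-1,0)$ that is a root of none of the selected polynomials. The members of $Z_0$ vanishing at $t_1$ form a set of smaller dimension. Repeating this, we obtain $t_1,\dots,t_{2m+1}\in(-1,0)$ such that no member of $Z_0$ vanishes at all of them.

Define $\tau:\mathbb R^m\to\mathbb R^{2m+1}$ by
$$\tau_i=\sum_{j<n}(\varepsilon t_i)^jL_F^jQ .$$
Then $\tau_i(x)-\tau_i(x')=\Theta(t_i)$. By compactness there is $c_0>0$ such that, for all small $\varepsilon$,
$$|\tau(x)-\tau(x')|\ge c_0|\Theta|\quad\text{on }\mathcal K^2.\tag{7}$$
Direct computation gives
$$L_F\tau_i=\frac{\tau_i-Q}{\varepsilon t_i}+(\varepsilon t_i)^{n-1}L_F^nQ .$$
By (6), the increments on $\mathcal K$ of $Q$ and of the last term are $O(|\Theta|)$, uniformly in $\varepsilon$. By (7), both are Lipschitz functions of $\tau$, with constants independent of $\varepsilon$. Extend these functions to $\mathbb R^{2m+1}$ with the same constants.

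Since $1/(\varepsilon t_i)<-1/\varepsilon$, a small fixed $\varepsilon$ gives a vector $G$ and globally Lipschitz maps $\Psi,\gamma$ such that
$$L_F\tau=\Psi(\tau)+GQ,\qquad Q=\gamma(\tau)\qquad\text{on }\mathcal K,$$
and $\langle\eta-\eta',\Psi(\eta)-\Psi(\eta')\rangle\le-|\eta-\eta'|^2$ for all $\eta,\eta'$.

*Step 3: the closed loop.* Following the scheme of [10, 11], take
$$u=-\gamma(\eta)-\kappa y,\qquad\dot\eta=\Psi(\eta)-Gu,$$
and put $\chi=\eta+Gy-\tau(x)$. Consider the region where $V\le a+1$ and $|y|\le\max_{\mathcal Y}|y|+1$. There $\dot\chi=\Psi(\tau+\chi)-\Psi(\tau)+O(|y|)$. Hence, for some $C_2\ge1$ independent of $\kappa$, the upper Dini derivatives satisfy
$$D^+|\chi|\le-|\chi|+C_2|y|,\qquad D^+|y|\le-(\kappa-C_2)|y|+C_2|\chi|,\qquad\dot V\le-V+C_2|y| .$$
For large $\kappa$, the function $W=|\chi|+|y|/(2C_2)$ satisfies $D^+W\le-W/2$. As long as the solution stays in the region, it follows that
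$$|y(t)|\le|y(0)|+\frac{C_2W(0)}{\kappa-C_2},\qquad\int_0^t|y|\le\frac{|y(0)|+2C_2W(0)}{\kappa-C_2}.$$
For large $\kappa$, these bounds and the inequality for $V$ keep every solution from $\mathcal X\times\mathcal Y\times\mathcal N$ in the region.

In that region $U=V+8C_2^2W$ satisfies $D^+U\le-U/4$. Its zero set $\{x\in\mathcal A,\ y=0,\ \eta=\tau(x)\}$ is therefore asymptotically stable, with the required domain of attraction. ◁

### 5.2 A polynomial plant requiring $2m+1$ states

*Proof of Theorem 3(b).* The sequence
$$(\sigma_0,\dots,\sigma_{10})=(0,1,2,3,4,0,2,4,1,3,0)$$
traverses each edge of the complete graph $\Gamma$ on $\{0,\dots,4\}$ exactly once. So $\Gamma$ is obtained from $[0,10]$ by identifying integers $j$ with equal $\sigma_j$. Let $\Pi:\mathcal A\to\Gamma^m$ be the resulting quotient map.

Choose a polynomial $h$ with $h(j)=\sigma_j$, and rationally independent $\alpha_1,\dots,\alpha_m>0$. The plant is
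$$\dot x_i=-\alpha_i\prod_{j=0}^{10}(x_i-j),\qquad\dot y=\sum_{i=1}^m5^ih(x_i)+u .$$
The cube $\mathcal A$ is invariant in both time directions and globally asymptotically stable. Integer coordinates do not move. Hence $\Pi x=\Pi x'$ implies $\Pi\Phi_tx=\Pi\Phi_tx'$ and $Q(\Phi_tx)=Q(\Phi_tx')$ for all $t\in\mathbb R$.

Conversely, suppose that $x,x'\in\mathcal A$ give the same signal $Q$ for $t\ge0$. We show that $\Pi x=\Pi x'$. Each $x_i(t)$ is constant or tends to a hyperbolic sink whose eigenvalue is an integer multiple of $\alpha_i$. A scalar analytic vector field is analytically linearizable at such a point. So for large $t$, $h(x_i(t))$ is a convergent power series in $e^{-\alpha_it}$.

The exponents $j\alpha_i$, $j\ge1$, are distinct and form a discrete set. Each difference $h(x_i(t))-h(x_i'(t))$ is therefore a constant $d_i$, first for large $t$ and then, by analyticity, for all $t\in\mathbb R$. The $d_i$ are integers with $|d_i|\le4$ and $\sum5^id_i=0$, so they all vanish.

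If $x_i$ is not an integer, the limits of $h(x_i(t))$ at $\pm\infty$ are the two distinct endpoints of its edge. Thus $x_i$ and $x_i'$ either represent the same vertex or lie in the same open edge. In the second case they lie on one orbit. A nonzero time shift between them would make $h(x_i(t))$ periodic, which is impossible. This proves $\Pi x=\Pi x'$.

Now suppose a stabilizing regulator has order $\nu\le2m$. For $T>0$, let $J_T(\Pi x)$ be the value of $\eta$ at time $T$ along the solution from $(\Phi_{-T}x,0,\eta_0)$. This defines a continuous map $J_T:\Gamma^m\to\mathbb R^\nu$.

By Lemma 2, there are $x_T,x_T'\in\mathcal A$ with $J_T(\Pi x_T)=J_T(\Pi x_T')$ and with $(\Pi x_T,\Pi x_T')$ in a fixed compact set disjoint from the diagonal. Attraction to $\mathcal B$ is uniform on compact subsets of its domain of attraction. Passing to a subsequence as $T\to\infty$ gives points $(x,0,\eta),(x',0,\eta)\in\mathcal B$ with $\Pi x\ne\Pi x'$. Their signals differ, contradicting Remark 3. ◁

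## 6 Example

Analyticity in Theorem 3(a) cannot be replaced by constant rank of the observability distribution. Let $\beta\not\equiv0$ be smooth and supported in $[\pi/6,\pi/3]$, with $|\beta'|<1/2$. Consider
$$\dot x=\sin x,\qquad\dot y=\sin x+\beta(x)+u .$$
The interval $\mathcal A=[-\pi,3\pi]$ is asymptotically stable and lies in the bounded invariant open set $(-2\pi,4\pi)$. The derivative $Q'$ vanishes only where $\cos x=0$, and there $(L_FQ)'=-1$. So the observability distribution has rank one everywhere.

The points $\bar x=\pi/12$ and $\bar x+2\pi$ produce the same signal $Q$ for $t\le0$, but their signals differ at some positive time. Suppose a stabilizing regulator exists. Start it from $(y,\eta)=(0,\eta_0)$, with $x(0)$ equal to $\Phi_{-T}\bar x$ or to $\Phi_{-T}\bar x+2\pi$. Both solutions have the same $(y,\eta)$ at time $T$. Letting $T\to\infty$ along a subsequence gives $(\bar x,0,\eta),(\bar x+2\pi,0,\eta)\in\mathcal B$, which contradicts Remark 3.

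This plant therefore has no locally Lipschitz stabilizing regulator. Yet it meets the hypotheses of Proposition 4 in the arXiv version of [11], which together with the main theorem there would supply one. The rank condition, as stated there, needs an additional hypothesis.

## Appendix A. Proof of Theorem 1

### A.1 Construction of the plant

Write $x=(p,z)\in\mathbb C\times\mathbb R$. The plant has the form
$$\dot p=\big(h(p,y)+i\Omega(p)\big)p,\qquad\dot z=h(p,y)z-z\,g(z^2-4|p|^2),\qquad\dot y=q(p,z)+u,\tag{8}$$
where $h,\Omega,q$ are smooth real functions vanishing at $p=0$. For $p\ne0$, put $p=e^{-\ell+i\theta}$ and $w=z/|p|$. Then
$$\dot\ell=-h,\qquad\dot\theta=\Omega,\qquad\dot w=-w\,g\big(|p|^2(w^2-4)\big).$$
If $|w(0)|\le2$, then $w$ is constant. Otherwise $|w|$ decreases and stays above $2$.

For an integer $k$, the *sector* $\mathcal S_k$ is the set where $\vartheta:=\theta-k\pi\in[0,3]$ modulo $2\pi$. There are two sectors, according to the parity of $k$. They are separated by two *gaps* of angle $\pi-3$.

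An integer $k_0\ge3$, depending only on $N$, will be fixed in A.3. For $k\ge k_0$, the sets $\mathcal S_k\cap\{|\ell-10k|\le4\}$ are pairwise disjoint. The functions $B_k,q_k,h_k$ below are given by their formulas for $p$ in the $k$th set, and are zero elsewhere. We make five successive choices.

**1. Clocks.** Put $B_k=\zeta((\ell-10k)/2)\,\zeta(2\vartheta-3)$. Choose $T_k\ge k$ so large that $\|B_k/(T_k+3)\|_k\le2^{-k}$. On the $k$th set define
$$s=(T_k+3)(\vartheta-1).$$
Then $B_k=1$ when $|\ell-10k|\le2$ and $0\le s\le T_k+3$.

**2. Signals.** Let $E(s)=(1,s,\dots,s^{N-1})$. Choose a smooth $\psi_k:\mathbb R\to[0,1]$, supported in $(0,T_k+3)$ and equal to $1$ on $[1,T_k+2]$. Put
$$P_k(s)=\psi_k(s)E(s-T_k),\qquad\delta_k=e^{-T_k^2}.$$
Choose a smooth $1$-periodic curve $\gamma_k$ in the closed unit ball of $\mathbb R^N$ that passes within $\delta_k/2$ of every unit vector. Choose a positive integer $M_k\ge2\max|\gamma_k'|/\delta_k$. Set $n_{k_0}=1$, $n_{k+1}=M_kn_k$, and
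$$v_k(w)=\zeta(w)\gamma_k(n_kw),\qquad q_k=b_k\,\zeta((\ell-10k)/2)\,\langle v_k(w),P_k(s)\rangle .$$
The function $q_k$ is smooth, with compact support in $\{p\ne0\}$. Choose $b_k\in(0,1]$ so that $\|q_k\|_k\le2^{-k}$. Then $q=\sum_kq_k$ is smooth and $|q|\le1$. Each $v_k(w)$ is constant along every solution with $p\ne0$.

**3. Effect of the output.** Put
$$h_k(p,y)=k\,a_k\,\zeta(\ell-10k)\,\zeta(s-T_k)\,\big(1-\zeta(ky/b_k)\big).$$
Choose $a_k\in(0,1/(4k))$ so that $\|h_k\|_k\le2^{-k}$. Then $\sum_kh_k$ is smooth and nonnegative. Moreover $h_k=0$ whenever $|y|\le b_k/k$.

**4. A distorted radial coordinate.** For $j=0,1$, choose an increasing smooth diffeomorphism $\Lambda_j$ of $\mathbb R$ with $|\Lambda_j(\ell)-\ell|\le20$. Require the following values for every $k\ge k_0$ of parity $j$:

| $\ell-10k$ | $-10$ | $-1$ | $-a_k$ | $0$ | $a_k$ | $10$ |
|---|---|---|---|---|---|---|
| $\Lambda_j(\ell)-10k$ | $-10$ | $-8$ | $-7$ | $3$ | $4$ | $10$ |

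This is possible because both rows increase and consecutive values of $k$ with the same parity share only an endpoint.

Take a smooth periodic $\varsigma(\theta)\in[0,1]$ equal to $j$ on $\mathcal S_j$, for $j=0,1$, and put
$$\lambda=(1-\varsigma(\theta))\Lambda_0(\ell)+\varsigma(\theta)\Lambda_1(\ell).$$
Then $\partial_\ell\lambda>0$ and $|\lambda-\ell|\le20$. Take a smooth periodic $d(\theta)\ge0$, supported in the gaps and with integral $1$ over each. The function
$$H=\frac{\partial_\theta\lambda-d}{\partial_\ell\lambda}$$
is smooth for $p\ne0$ and vanishes on the sectors.

**5. Speed away from the clocks.** Define
$$\Omega=\sum_k\frac{B_k}{T_k+3}+\Big(1-\sum_kB_k\Big)\omega,\qquad h=\omega H+\sum_kh_k,$$
where $\omega=\sum_{j\in\mathbb Z}\varepsilon_j\zeta(\ell-j)$ with all $\varepsilon_j>0$. Choose $\varepsilon_j$ so small that the contributions of the $j$th term to $\Omega$ and $h$ have $C^{|j|}$ norm at most $2^{-|j|}$. Require also that, for each $k\ge k_0$,
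$$\omega\le(\pi-3)b_k\quad\text{wherever }|\lambda-10k|\le11.\tag{9}$$
At most four terms of $\omega$ are nonzero at a point, so these requirements impose only finitely many upper bounds on each $\varepsilon_j$.

The functions $\Omega$ and $h$ are now smooth and vanish at $p=0$, and $\Omega>0$ for $p\neq0$. This completes the definition of (8).

### A.2 Basic properties and the zero dynamics

Since $\omega H=\Omega H$, we have
$$\dot\lambda=\Omega\,d(\theta)-\partial_\ell\lambda\sum_kh_k.\tag{10}$$
Crossing a gap therefore increases $\lambda$ by exactly $1$.

In a sector, $\ell$ and $\lambda$ are constant unless $p$ lies in a *band* $\mathcal S_k\cap\{|\ell-10k|<2\}$, $k\ge k_0$. A solution cannot cross the circular edges of a band, because $\dot\ell$ vanishes near them. In the $k$th band $|\lambda-10k|<10$. Thus $\lambda$ loses at most $20$ in one sector, and always
$$\lambda(t)\ge\min\{\lambda(0),10k_0-10\}.$$
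In particular $x(t)$ is bounded, whatever $y$ does.

A solution with $p\ne0$ that exists for all $t\ge0$ crosses infinitely many gaps. Otherwise $\lambda$ would be bounded and $p$ would stay in a compact subset of $\mathbb C\setminus\{0\}$. On such a set $\dot\theta=\Omega$ has a positive lower bound, a contradiction.

If $y\equiv0$, all $h_k$ vanish, so $\lambda$ is nondecreasing and tends to $+\infty$. Since $|\lambda-\ell|\le20$ and $|w|$ is nonincreasing, $|x(t)|\le e^{40}|x(0)|$ and $x(t)\to0$. On the invariant line $p=0$ the equation is $\dot z=-zg(z^2)$, for any $y$, and the same conclusions hold. The origin is thus globally asymptotically stable for the zero dynamics.

### A.3 Proof of (i)

Use (3), with $S$ the $N\times N$ upper shift matrix and $C=(1,0,\dots,0)$. Let $|e^{A_0t}|\le C_0e^{-t/2}$. Then $\xi=(y,\eta)$ satisfies
$$|\xi(t)|\le C_0e^{-t/2}|\xi(0)|+C_0\int_0^te^{-(t-t')/2}|q(x(t'))|\,dt'.\tag{11}$$
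All solutions exist for $t\ge0$. Since $|q|\le1$, we have $|\xi(t)|\le3C_0$ for all large $t$, and for all $t\ge0$ if $|\xi(0)|\le1$.

*Claim.* If $k_0$ is large enough and a solution enters a gap with $|\xi|\le3C_0$, then all $h_k$ vanish along it in the following sector.

We need only consider a solution that arrives in a band, say the $k$th. During the gap it satisfies $|\lambda-10k|\le11$. By (9), the crossing lasts at least $1/b_k$. Also $q=0$ in the gap and afterwards until $s=0$. At $s=0$, therefore,
$$|\xi|\le3C_0^2e^{-1/(2b_k)}\le3C_0^2b_k .$$

For $0\le s\le T_k+3$ we have $\dot s=1$ and $q=b_k\langle v,P_k(s)\rangle$, with $v$ constant and $|v|\le1$. On $[1,T_k+2]$ this is a polynomial in time of degree less than $N$. There $\sigma=(q,\dot q,\dots,q^{(N-1)})$ satisfies $\dot\sigma=S\sigma$. At $s=1$, both $\xi$ and $\sigma$ are $O(b_kT_k^N)$. Remark 1 gives
$$|y|\le C_Nb_kT_k^Ne^{-T_k/2}\qquad\text{for }|s-T_k|\le2,$$
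where $C_N$ depends only on $N$.

Fix $k_0\ge3$ so that $C_NT^{N+1}e^{-T/2}\le1$ for all $T\ge k_0$. This choice does not depend on anything chosen in A.1. Since $T_k\ge k\ge k_0$, we obtain $|y|\le b_k/k$ wherever $\zeta(s-T_k)\ne0$. The claim follows.

If $|\xi(0)|\le1$, then $\lambda$ can decrease only in the first sector met. Hence $\lambda(t)\ge\lambda(0)-20$ and $|x(t)|\le e^{60}|x(0)|$. The last bound also holds on $p=0$. Together with (11) and $q(0)=0$, this proves Lyapunov stability.

For an arbitrary solution with $p\ne0$, the claim applies to all but finitely many sectors, so $\lambda\to+\infty$. Thus $x\to0$ for every solution, and $\xi\to0$ by (11). This proves (i).

### A.4 Proof of (ii)

Suppose that a regulator of order $\nu<N$ makes a nonempty compact set $\mathcal B\subset\{x=0\}$ Lyapunov stable. Fix $(0,y_0,\eta_0)\in\mathcal B$. We may assume (4), and then all solutions exist for $t\ge0$.

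Let $c$ be the constant of Lemma 1 for $E$ and $L$. We have $\int_0^{T_k+1}|P_k|\le N(T_k+1)^N$ and $\delta_k=e^{-T_k^2}$. So there is $k_1\ge k_0$ such that, for all $k\ge k_1$,
$$kc\ge2,\qquad\delta_k\le\frac{c\,e^{-2L(T_k+1)}}{\int_0^{T_k+1}|P_k|}.\tag{12}$$

Fix any $k_2>k_1$. For $w\in[0,1)$, consider the solution starting from
$$\ell=10k_2,\qquad\theta=k_2\pi,\qquad z=w|p|,\qquad(y,\eta)=(y_0,\eta_0).$$
Its initial distance from $\mathcal B$ is at most $2e^{-10k_2}$. We prove the following statement by downward induction on $k=k_2,\dots,k_1$.

> There are a time $t_k$ and a set $W_k=(w_k+n_{k+1}^{-1}\mathbb Z)\cap[0,1)$ such that all solutions with $w\in W_k$ have the same $(p,y,\eta)$ at time $t_k$. At that time $\theta=k\pi$ modulo $2\pi$, and $\ell\in[10k,10k+a_k]$.

For $k=k_2$, take $t_k=0$ and $w_k=0$. Assume the statement for some $k>k_1$.

The solutions with $w\in W_k$ keep a common $(p,y,\eta)$ until $s=0$, since $q=0$ until then. For $0\le s\le T_k+3$ we have $\dot s=1$, and $(y,\eta)$ is driven by $b_k\langle v_k(w),P_k(s)\rangle$. Apply Lemma 1 with their common state at $s=0$, and let $v$ be the unit vector it provides.

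As $w$ ranges over $W_k$, the number $n_kw$ takes $M_k$ equally spaced values modulo $1$, and $\zeta(w)=1$. By the choice of $\gamma_k$ and $M_k$, some $w_{k-1}\in W_k$ satisfies $|v_k(w_{k-1})-v|\le\delta_k$. The function $v_k$ is constant on
$$W_{k-1}:=(w_{k-1}+n_k^{-1}\mathbb Z)\cap[0,1)\subset W_k .$$
So the solutions with $w\in W_{k-1}$ keep a common $(p,y,\eta)$ through the present sector and the next gap.

By Lemma 1 and (12), their output satisfies $|y|\ge cb_k\ge2b_k/k$ for a set of $s\in[T_k,T_k+1]$ of measure at least $c$. The total decrease of $\ell$ in the sector is at most $4ka_k<1$, so $\zeta(\ell-10k)=1$ throughout. The decrease is therefore at least $ka_kc\ge2a_k$. At the end of the sector,
$$\ell\in[10k-1,\,10k-a_k],\qquad\text{that is,}\qquad\lambda\in[10k-8,\,10k-7].$$
After the gap, $\theta=(k-1)\pi$ modulo $2\pi$ and $\lambda\in[10(k-1)+3,\,10(k-1)+4]$. By the table in A.1, $\ell\in[10(k-1),\,10(k-1)+a_{k-1}]$. This completes the induction.

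Thus some solution starting within $2e^{-10k_2}$ of $\mathcal B$ reaches $|x|\ge e^{-10k_1-1}$. Since $k_1$ is fixed and $k_2$ is arbitrary, $\mathcal B$ is not Lyapunov stable. This contradiction proves (ii). ◁

## Appendix B. Auxiliary results

The first lemma uses the antipodal argument familiar from the theory of nonlinear widths [6]. What matters here is that its constant is independent of the amplitude, the learning time and the initial state.

**Lemma 1.** *Let $E:[0,1]\to\mathbb R^N$ be continuous with linearly independent components, and let $L\ge1$. There is $c>0$, depending only on $E$ and $L$, with the following property.*

*Take a regulator of order $\nu<N$ satisfying (4), an initial state $(y_0,\eta_0)$, numbers $b,T>0$, and a continuous $P:[0,T+1]\to\mathbb R^N$ with $P(T+s)=E(s)$ for $s\in[0,1]$. For $v\in\mathbb R^N$, let $(y_v,\eta_v)$ be the solution from $(y_0,\eta_0)$ of*
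$$\dot y=b\langle v,P(t)\rangle+\rho(\eta,y),\qquad\dot\eta=\varphi(\eta,y).$$
*Then there is a unit vector $v$ such that*
$$\operatorname{meas}\{t\in[T,T+1]:|y_{v'}(t)|\ge cb\}\ge c$$
*for every $v'$ with*
$$|v'-v|\le\delta:=\frac{c\,e^{-2L(T+1)}}{\int_0^{T+1}|P|}.$$

*Proof.* On $[0,T+1]$, Gronwall's inequality gives
$$|y_v-y_{v'}|+|\eta_v-\eta_{v'}|\le b\,|v-v'|\,e^{2L(T+1)}\int_0^{T+1}|P|.\tag{13}$$
In particular, $v\mapsto\eta_v(T)$ is continuous from $S^{N-1}$ to $\mathbb R^\nu$. Since $\nu\le N-1$, the Borsuk–Ulam theorem gives a unit vector $v$ with $\eta_v(T)=\eta_{-v}(T)$.

On $I=[T,T+1]$, put $\Delta y=y_v-y_{-v}$, $\Delta\eta=\eta_v-\eta_{-v}$ and $Y=\max_I|\Delta y|$. From (4) and $\Delta\eta(T)=0$ we get $|\Delta\eta|+Y\le e^LY$. Hence
$$|\Delta\dot y(T+s)-2b\langle v,E(s)\rangle|\le Le^LY.\tag{14}$$
By linear independence,
$$c_0=\min_{|v|=1}\max_{s\in[0,1]}\Big|\int_0^s\langle v,E\rangle\Big|>0 .$$
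Integrating (14) gives $Y\ge c_1b$, where $c_1=2c_0/(2+Le^L)$. Using (14) again gives $|\Delta\dot y|\le C_1Y$, where $C_1=Le^L+2\max|E|/c_1$.

Consequently $|\Delta y|\ge Y/2$ on a subinterval of $I$ of length $1/(2C_1)$. After replacing $v$ by $-v$ if necessary, $|y_v|\ge c_1b/4$ on a set of measure at least $1/(4C_1)$. Take $c=\min\{c_1/8,\,1/(4C_1)\}$ and apply (13). ◁

The non-embeddability behind the second lemma is due to Ummel [18] for $m=2$ and to Skopenkov [14] in general. We prove the uniform version that we need.

**Lemma 2.** *Let $\Gamma$ be the complete graph on $\{0,1,2,3,4\}$. There is a compact set $Z\subset\Gamma^m\times\Gamma^m$, disjoint from the diagonal, such that every continuous $J:\Gamma^m\to\mathbb R^{2m}$ satisfies $J(a)=J(a')$ for some $(a,a')\in Z$.*

*Proof.* We use cellular chains modulo $2$. For $\{i,j,k\}=\{1,2,3\}$, let $\alpha_i$ be the triangular cycle $0i4$ and $\beta_i$ the triangular cycle $0jk$. Then $D=\sum_{i=1}^3\alpha_i\times\beta_i$ is a $2$-cycle in $\Gamma\times\Gamma$. Each square $[04]\times[0j]$ occurs twice and cancels. Thus $D$ is the sum of
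$$B=\sum_{i\ne j\in\{1,2,3\}}[0i]\times[0j]$$
and of products of disjoint edges.

Place the edges $[01],[02],[03]$ in $\mathbb C$ as the segments from $0$ to the cube roots of unity. The map $(a,a')\mapsto a-a'$ sends the support of $B$ homeomorphically onto a six-pointed star made of six rhombi. Exchanging $a$ and $a'$ becomes multiplication by $-1$.

The support of the product chain $B^m$ is therefore a $2m$-ball in $\Gamma^m\times\Gamma^m$. Its boundary sphere $\Sigma$ avoids the diagonal, and the exchange acts antipodally on $\Sigma$. Every cell of $D^m-B^m$ has a factor that is a product of disjoint edges, so it also avoids the diagonal. Let $Z$ be the union of these cells and $\Sigma$. Since $D^m$ is a cycle, $\Sigma$ bounds modulo $2$ in $Z$.

If $J(a)\ne J(a')$ throughout $Z$, the normalized difference defines a map $Z\to S^{2m-1}$. Its restriction to $\Sigma$ has even degree, because $\Sigma$ bounds modulo $2$. That restriction is an odd map, so by Borsuk's theorem it has odd degree. This is a contradiction. ◁
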